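# On Shifting Co-flows without Release Times: The Optimal Leading Constant Is 1.8084…

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-flow is a set of transfers through a switch that finishes only when its last transfer does. Consider an ordered sequence of co-flows, all released at time zero, and let $\Delta_j$ be the largest load that the first $j$ of them place on one port. Ahmadi, Khuller, Purohit and Yang shift edges of later co-flows into earlier ones and so finish every co-flow $j$ by time $2\Delta_j$. We ask what the best possible shifting achieves. The answer is an explicit constant $c^*=1.8084\ldots$. When data is divisible, every co-flow $j$ can be finished by time $c^*\Delta_j$. With unit packets and slotted time, it can be finished by time $c^*\Delta_j+O(\sqrt{\Delta_j})$. Both schedules are found in polynomial time, and no smaller leading constant is possible in either model. We deduce that, for divisible data and no release times, the worst-case ratio between the optimal weighted completion times of co-flow scheduling and its concurrent open shop relaxation is exactly $c^*$.

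**Keywords:** Co-flow scheduling, Concurrent Open Shop, Edge Coloring

## 1 Introduction

A data-parallel job often cannot begin its next stage until a whole collection of transfers has crossed the network. Chowdhury and Stoica [5] named such a collection a *co-flow*. The network is modeled as a non-blocking switch whose input and output ports have unit capacity. Co-flow $j$ is a weighted bipartite graph $G_j$ on the ports, and the demand of an edge is the amount of data to be sent along it. The completion time $C_j$ is the time at which all of $G_j$ has been sent. Throughout this paper, every co-flow is released at time zero.

Two models are in use. In a *slotted* schedule the demands are integers, and each time slot sends one unit along every edge of a matching [2,13]. In a *divisible* schedule time is continuous, and edges may be served at any rates that sum to at most one at each port [6,15]. Every slotted schedule is also a divisible schedule.

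Many co-flow algorithms have two stages. The first stage chooses an order $G_1,\dots,G_n$. The second stage tries to finish each co-flow $j$ close to the time

$$\Delta_j=\Delta\Big(\bigcup_{k\le j}G_k\Big),$$

where $\Delta$ denotes maximum weighted degree. The first $j$ co-flows cannot all be finished before $\Delta_j$. For any single $j$ this bound can be met, but the bounds for different $j$ conflict. We study the size of this conflict.

> What is the least $c$ such that every sequence of co-flows has one schedule with $C_j\le c\,\Delta_j$ for all $j$?

### 1.1 Related Work

Qiu, Stein and Zhong [13] obtain $c=4$ by forming geometrically growing batches. Ahmadi et al. [2, Lemmas 2 and 3] obtain $c=2$ by greedily shifting edges into earlier co-flows. List scheduling gives the same factor, and underlies the results of Shafiee and Ghaderi [15] and the Sincronia system [1]. We know of no earlier bound below 2 for general sequences in either model.

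Luo et al. [11] claimed that co-flow scheduling is equivalent to concurrent open shop scheduling. Ahmadi et al. [2, Appendix F] refuted this with two co-flows whose optimal total completion time is 4, against 3 in the shop. The true size of the gap was not determined.

The best approximation ratios for weighted completion time come from a stronger, time-indexed relaxation of Im et al. [9]. For slotted schedules, Rohwedder and Schnaars [14] obtain 3.415 and Cherniavskii et al. [4] obtain 2.77. These algorithms round deadlines that a divisible schedule is already known to meet. Our question is which deadlines can be met when only the port loads are known. We do not improve their approximation ratios.

Guarantees for every prefix also arise in online edge coloring with unknown maximum degree. Cohen, Peng and Wajc [8] give fractional algorithms with ratio $e/(e-1)$ for one-sided vertex arrivals and $1.777$ for general vertex arrivals. In our terms, each co-flow is then a star centered at a new port. Our lower bound exceeds $1.777$, so general sequences are strictly harder, even offline. In a different setting, with packets arriving over time, Chuang et al. [7] show that speedup 2 suffices to emulate an output-queued switch.

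### 1.2 Our Contributions

For $0<z<1$, define $c_z$ and $c^*$ by

$$\frac1{c_z}=\int_z^1\frac{z\alpha}{(\alpha^2-z\alpha+z)^2}\,d\alpha,\qquad c^*=\min_{0<z<1}c_z=1.8084\ldots \tag{1}$$

Equivalently, $c^*=2(1+3\tau^2)/(1+9\tau^2)$, where $\tau=0.1365\ldots$ solves $\frac\pi2-3\arctan\tau=9\tau/(1+3\tau^2)$.

**Theorem 1.** *Every sequence of co-flows released at time zero has a divisible schedule with $C_j\le c^*\Delta_j$ for all $j$. If the demands are integers, it also has a slotted schedule with $C_j\le c^*\Delta_j+14\sqrt{\Delta_j}$ for all $j$. For rational input, these schedules can be found in deterministic polynomial time.*

**Theorem 2.** *Let $c<c^*$ and $g(x)=o(x)$. There is a sequence of co-flows with integer demands for which no divisible schedule, and hence no slotted schedule, has $C_j\le c\Delta_j+g(\Delta_j)$ for all $j$.*

These theorems can also be read as statements about edge coloring. Every chain $H_1\subseteq\dots\subseteq H_n$ of bipartite multigraphs has a single proper edge coloring in which each $H_j$ uses at most $(c^*+o(1))\Delta(H_j)$ colors, and $c^*$ is best possible.

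### 1.3 Connection to Concurrent Open Shop

Give co-flow $j$ a weight $w_j\ge0$, and consider the objective $\sum_j w_jC_j$. The concurrent open shop relaxation treats each port as an independent machine, so the two ends of a transfer need not be served at the same time. This is the problem for which the primal-dual ordering of [2,12] is designed. Let $\mathrm{OPT}_{\rm cos}$ be its optimum, and let $\mathrm{OPT}_{\rm div}$ and $\mathrm{OPT}_{\rm slot}$ be the optima over divisible and slotted schedules. No order is prescribed in any of the three.

**Theorem 3.** *For co-flows released at time zero, the supremum of $\mathrm{OPT}_{\rm div}/\mathrm{OPT}_{\rm cos}$ is exactly $c^*$. The supremum of $\mathrm{OPT}_{\rm slot}/\mathrm{OPT}_{\rm cos}$ lies in $[c^*,1.998]$, and*

$$\mathrm{OPT}_{\rm slot}\le c^*\,\mathrm{OPT}_{\rm cos}+14\sqrt{\mathrm{OPT}_{\rm cos}\textstyle\sum_jw_j}.$$

Thus $c^*$ is also the slotted gap in the limit of large average completion times. We leave open the exact slotted supremum over all instances.

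## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $L_{v,j}$ for the weighted degree of port $v$ in $G_j$. Edges of different co-flows are regarded as distinct. Edge $e$ has demand $d(e)$ and belongs to co-flow $j(e)$. An empty co-flow completes at time zero. For a function $f$ on $[0,1]$, we write $\bar f(\lambda)=f(1-\lambda)$.

### 2.1 Shifting Edges

A *shift* splits each demand as $d(e)=\sum_{k\le j(e)}x_{e,k}$ with $x_{e,k}\ge0$. It defines graphs $G'_1,\dots,G'_n$, where edge $e$ has demand $x_{e,k}$ in $G'_k$.

**Lemma 1.** *(a) Every shift yields a divisible schedule with $C_j\le\sum_{k\le j}\Delta(G'_k)$. An integral shift yields a slotted schedule with the same bound.*

*(b) If a divisible schedule has $C_j\le T_j$ for all $j$, where $0=T_0\le T_1\le\dots\le T_n$, then some shift has $\Delta(G'_k)\le T_k-T_{k-1}$ for all $k$.*

*Proof.* A single graph $G$ can be sent in time $\Delta(G)$ by using the constant rates $d(e)/\Delta(G)$. If its demands are integers, Kőnig's theorem gives a schedule with $\Delta(G)$ slots, which can be found in polynomial time [13]. Sending $G'_1,\dots,G'_n$ in turn proves (a). For (b), let $x_{e,k}$ be the amount of $e$ sent during $(T_{k-1},T_k]$. ∎

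### 2.2 A Linear Program and Its Worst Case

A *grid* is a sequence $0=s_0<s_1<\dots<s_n$. Put $\ell_k=s_k-s_{k-1}$, and for $A\subseteq[n]$ put $|A|=\sum_{k\in A}\ell_k$. An instance *fits* the grid if $\Delta_j\le s_j$ for all $j$. Consider the following program.

$$\begin{aligned}
\mathbf{LP}:\quad \min\ c\quad\text{subject to}\quad &\textstyle\sum_{k\le j(e)}x_{e,k}=d(e) &&\forall e,\\
&\textstyle\sum_{e\ni v,\ j(e)\ge k}x_{e,k}\le c\,\ell_k &&\forall v,k,\\
&x\ge0.
\end{aligned}$$

By Lemma 1, a solution of value $c$ gives a divisible schedule with $C_j\le cs_j$. The worst value over all fitting instances can be described without reference to any graph.

**Definition.** A *charging rule of cost $c$* on the grid consists of numbers $F_A(j)\ge0$, for $A\subseteq[n]$ and $j\in[n]$, such that

- **(R1)** $F_A(j)$ is nonincreasing in $j$;
- **(R2)** $F_A(j)+F_B(j)\ge1$ whenever $A\cup B\supseteq[j]$;
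- **(R3)** $\sum_j\ell_jF_A(j)\le c|A|$ for all $A$.

**Lemma 2.** *The value of $\mathbf{LP}$ is at most $c$ on every instance that fits the grid if and only if the grid has a charging rule of cost $c$.*

*Proof.* Suppose $F$ is a rule. By Farkas' lemma, it suffices to show that all prices $y_{v,k}\ge0$ satisfy

$$\sum_e d(e)\,\rho_e\le c\sum_{v,k}\ell_ky_{v,k},\qquad\text{where }\rho_e=\min_{k\le j(e)}(y_{u,k}+y_{v,k})\text{ for }e=(u,v).$$

Let $A(v,\theta)=\{k:y_{v,k}\ge\theta\}$ and $\phi_v(j)=\int_0^\infty F_{A(v,\theta)}(j)\,d\theta$. For $0<\theta<\rho_e$, the sets $A(u,\theta)$ and $A(v,\rho_e-\theta)$ cover $[j(e)]$. Integrating (R2) over these $\theta$ gives $\rho_e\le\phi_u(j(e))+\phi_v(j(e))$. Therefore

$$\sum_ed(e)\rho_e\le\sum_{v,j}L_{v,j}\phi_v(j)\le\sum_{v,j}\ell_j\phi_v(j)\le c\sum_v\int_0^\infty|A(v,\theta)|\,d\theta=c\sum_{v,k}\ell_ky_{v,k}.$$

The second inequality is summation by parts, using (R1) and $\sum_{k\le j}L_{v,k}\le s_j$. The third is (R3).

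Now suppose there is no rule. Write $F_A(j)=\sum_{i\ge j}h_A(i)$ with $h\ge0$, so that (R3) reads $\sum_is_ih_A(i)\le c|A|$. Farkas' lemma gives multipliers $f(A,B,j)\ge0$, supported on triples with $A\cup B\supseteq[j]$, and multipliers $m_A\ge0$. After symmetrizing $f$ in $A$ and $B$, they satisfy

$$\sum_{j\le i}\sum_Bf(A,B,j)\le m_As_i\quad\forall A,i,\qquad\qquad\sum_{A,B,j}f(A,B,j)>2c\sum_Am_A|A|. \tag{2}$$

Increase the $m_A$ slightly and rescale all multipliers, so that every $m_A$ is a positive integer.

Create $m_A$ input ports and $m_A$ output ports of type $A$. Co-flow $j$ has demand $f(A,B,j)/(m_Am_B)$ from each input of type $A$ to each output of type $B$. By the first part of (2), this instance fits the grid.

Suppose $x$ is a solution of value $c$. For every variable $x_{e,k}$, the type of some endpoint of $e$ contains $k$. Charge $x_{e,k}$ to that endpoint. A port of type $A$ is charged at most $c|A|$, so the total demand is at most $2c\sum_Am_A|A|$. This contradicts the second part of (2). ∎

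## 3 High Level Ideas

The algorithm of [2] moves an edge into an earlier co-flow only if that co-flow is not delayed. No such algorithm can beat 2. Let $G_1$ consist of $N$ disjoint edges of demand $N$. Let $G_2$ send one unit from each of their input ports to one new output port. Then $\Delta_1=N$ and $\Delta_2=N+1$, but $C_1=N$ forces $C_2\ge2N$. A better schedule must delay early co-flows to help later ones.

Lemma 2 reduces this trade-off to finding a charging rule. The factor 2 corresponds to setting $F_A(j)=1$ if $s_j\le2|A|$, and $F_A(j)=0$ otherwise. This works because one of two sets that cover $[j]$ has length at least $s_j/2$. A better rule has to use the location of $A$ as well as its length.

We view a set $A$ and its complement as two players who cover a growing rectangle of *levels* $\lambda\in[0,1]$ and times in $(0,t]$. One player has paid for level $\lambda$ up to time $U(\lambda)$, and the other up to time $V(\lambda)$. They must keep $\max(U,V)\ge t$. Only the owner of the current time step may spend, and only at rate $c$. The owner therefore pays ahead, just far enough that the other player could take over the levels as they expire. The game resembles ski rental [10] and its two-sided form in online vertex cover [16].

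Each player's reserve depends on the rate at which the other can take over, which in turn depends on the other's reserve. Balancing the two gives a differential equation with one solution for each $z\in(0,1)$, at cost $c_z$. The upper bound uses the cheapest solution.

The lower bound uses all of them. Each solution defines a potential function. If a rule cheaper than every $c_z$ existed, nonnegativity of these potentials would propagate from $z$ near 1 to $z$ near 0, where it leads to a contradiction.

## 4 Shifting a Sequence of Co-flows

### 4.1 The Balance Equations

**Lemma 3.** *For $0<z<1$ there are functions $X=X_z$ and $\gamma=\gamma_z$ on $[0,1]$, jointly smooth in $(z,\lambda)$, such that $\gamma$ increases from $0$ to $1-z$, $X$ decreases from $c_z$ to $zc_z$, and*

$$X'=-(1+\gamma),\qquad \gamma\bar X=c_z-X, \tag{3}$$

$$\bar X\gamma'=1-\gamma\bar\gamma,\qquad \bar X(1-\gamma\bar\gamma)=c_z(1-\bar\gamma). \tag{4}$$

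*Moreover, $c_z\to2$ as $z\to0$, $c_z\to\infty$ as $z\to1$, and the minimum in (1) is attained.*

*Proof.* The functions are given explicitly in Appendix A. ∎

### 4.2 Constructing a Charging Rule

Fix $z$ and a grid. Given $t>0$ and a bounded measurable $V\ge0$ on $[0,1]$, let $W$ be the absolutely continuous solution of

$$-\bar XW'=\max(W-V,0),\qquad W(1)=t. \tag{5}$$

The right side is Lipschitz in $W$, and $\bar X\ge zc_z>0$, so the solution exists and is unique. It is nonincreasing, so $W\ge t$. Define

$$R_t[V](\lambda)=\begin{cases}W(\lambda)&\text{if }V(\lambda)<t,\\0&\text{otherwise.}\end{cases}$$

Lowering $V$ enlarges the set $\{V<t\}$. By the comparison theorem for scalar differential equations, it can also only raise $W$. Hence

$$V_1\le V_2\ \Longrightarrow\ R_t[V_1]\ge R_t[V_2]. \tag{6}$$

We define functions $U^A_k$ on $[0,1]$ for all $A\subseteq[n]$ at once. Write $A^c=[n]\setminus A$.

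> **Construction 1.** Set $U_0^A=0$. For $k=1,\dots,n$, set
> $$U_k^A=\begin{cases}\max\Big(U_{k-1}^A,\ R_{s_k}\big[\bar U_{k-1}^{A^c}\big]\Big)&\text{if }k\in A,\\[2pt] U_{k-1}^A&\text{if }k\notin A.\end{cases}$$
> Let $F_A(j)$ be the measure of $\{\lambda:U_n^A(\lambda)\ge s_j\}$.

The construction is used only in the analysis. The scheduling algorithm itself just solves $\mathbf{LP}$.

### 4.3 Analysis

**Lemma 4.** *If $A\cup B\supseteq[j]$, then $\max(U_n^A,\bar U_n^B)\ge s_j$ on $[0,1]$.*

*Proof.* We first show by induction on $k$ that $A_1\cap[k]\subseteq A_2\cap[k]$ implies $U_k^{A_1}\le U_k^{A_2}$. The induction hypothesis gives $U_{k-1}^{A_1}\le U_{k-1}^{A_2}$ and $U_{k-1}^{A_2^c}\le U_{k-1}^{A_1^c}$. If $k\notin A_1$, the claim follows because updates never decrease a function. If $k\in A_1$, then also $k\in A_2$, and the claim follows from (6).

It therefore suffices to prove $\max(U_j^A,\bar U_j^{A^c})\ge s_j$. By symmetry we may assume $j\in A$. At any level where $\bar U_{j-1}^{A^c}<s_j$, the update gives $U_j^A\ge W\ge s_j$. ∎

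**Lemma 5.** *For every $A\subseteq[n]$, $\int_0^1U_n^A\le c_z|A|$.*

*Proof.* We ignore values at finitely many levels, since they affect neither (5) nor any integral. After step $k$, write $t=s_k$, $U=U_k^A$ and $V=\bar U_k^{A^c}$. We maintain the following invariant for some $p\in[0,1]$.

- On $(0,p)$ we have $V\le t$, and $U$ solves $-\bar XU'=U-V$ with boundary value $t$ at $p$.
- On $(p,1)$ we have $U\le t$, and $V$ solves $XV'=V-U$ with boundary value $t$ at $p$.

The invariant holds for $k=0$. It is unchanged if we exchange $A$ with $A^c$ and $\lambda$ with $1-\lambda$, so it suffices to consider a step that belongs to $A$. Let this step advance time from $t_0$ to $t_1$, and let $U,V,p_0$ describe the state before it. We show that the invariant is restored and that $\int U$ grows by at most $c_z(t_1-t_0)$.

On $(p_0,1)$, the solution of $XV'=\max(V-U,0)$ that starts at $t_0$ stays at least $t_0\ge U$. It therefore solves the linear equation and equals $V$. So $V$ is continuous and nondecreasing there.

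It follows that $\{V<t_1\}$ is an interval $(0,p_1)$ with $p_1\ge p_0$. Let $v$ be the left limit of $V$ at $p_1$ if $p_0<1$, and let $v=t_0$ if $p_0=1$. Then $v\le t_1$, with equality if $p_1<1$.

The solution $W$ of (5), with $t=t_1$, equals $t_1$ on $[p_1,1]$ and solves $-\bar XW'=W-V$ on $(0,p_1)$. On $(p_0,p_1)$ we have $W\ge t_1>U$. On $(0,p_0)$, the functions $W$ and $U$ solve the same equation and $W(p_0)>t_0$, so again $W>U$. The updated function $U^{\rm new}$ thus equals $W$ on $(0,p_1)$ and equals $U$ on $(p_1,1)$. This restores the invariant with $p=p_1$.

It remains to bound the cost. On $(0,p_0)$, equations (3) give

$$\big((c_z-X)U\big)'=(1+\gamma)U+\gamma\bar XU'=U+\gamma V.$$

The same identity holds for $W$ on $(0,p_1)$. Since $X(0)=c_z$, integration yields

$$\int_0^{p_0}U=(c_z-X(p_0))\,t_0-\int_0^{p_0}\gamma V,\qquad \int_0^{p_1}W=(c_z-X(p_1))\,t_1-\int_0^{p_1}\gamma V.$$

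On $(p_0,p_1)$ we have $U=V-XV'$, and so $\gamma V+U=-(XV)'$. Combining these facts,

$$\begin{aligned}
\int_0^1(U^{\rm new}-U)&=(c_z-X(p_1))t_1-(c_z-X(p_0))t_0-\int_{p_0}^{p_1}(\gamma V+U)\\
&=(c_z-X(p_1))t_1-(c_z-X(p_0))t_0+X(p_1)v-X(p_0)t_0\\
&=c_z(t_1-t_0)-X(p_1)(t_1-v)\ \le\ c_z(t_1-t_0).
\end{aligned}$$

Summing over the steps in $A$ proves the lemma. ∎

**Corollary 1.** *The value of $\mathbf{LP}$ is at most $c^*$ on every instance that fits the grid.*

*Proof.* Choose $z$ with $c_z=c^*$. The numbers $F_A(j)$ satisfy (R1) by definition and (R2) by Lemma 4. Since $\sum_j\ell_jF_A(j)\le\int_0^1U_n^A$, Lemma 5 gives (R3). Now apply Lemma 2. ∎

For slotted schedules we use rounding in the style of Beck and Fiala [3]. Rohwedder and Schnaars [14] brought this method to co-flows, and sharper versions appear in [4,14]. The following simple form suffices.

**Lemma 6.** *If the demands are integers, any shift can be made integral in polynomial time while increasing each $\Delta(G'_k)$ by at most $4$.*

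*Proof.* See Appendix B. ∎

**Proof of Theorem 1.** Discard the co-flows with $\Delta_j=0$. Merge co-flows with equal $\Delta_j$, and use the distinct values as the grid. Solve $\mathbf{LP}$. Corollary 1 and Lemma 1 give $C_j\le c^*\Delta_j$.

For integer demands, put $q_j=\lceil\sqrt{\Delta_j}\rceil$. Merge co-flows with equal $q_j$, and use the distinct values $q_j^2$ as the grid. Solve $\mathbf{LP}$ and apply Lemma 6. Co-flow $j$ lies in one of the first $q_j$ merged co-flows. As $\Delta_j\ge1$,

$$C_j\le c^*q_j^2+4q_j\le c^*\Delta_j+(3c^*+8)\sqrt{\Delta_j}\le c^*\Delta_j+14\sqrt{\Delta_j}.\qquad∎$$

## 5 A Matching Lower Bound

We assume the following statement and derive a contradiction.

> **(H)** For some $c_0<c^*$, every sequence of co-flows with real demands has a divisible schedule with $C_j\le c_0\Delta_j$ for all $j$.

Fix $c$ with $c_0<c<c^*$.

### 5.1 A Rule in Continuous Time

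Let $\mathcal A$ be the family of finite unions of bounded intervals $(a,b]\subset(0,\infty)$, including $\emptyset$. Write $|A|$ for the length of $A\in\mathcal A$.

**Lemma 7.** *Under (H), there are functions $U_A:(0,1)\to[0,\infty)$, for $A\in\mathcal A$, such that*

*(a) $U_\emptyset=0$, and $U_A$ is strictly decreasing if $A\ne\emptyset$;*

*(b) $\int_0^1U_A\le c|A|$;*

*(c) $U_A\le U_B$ if $A\subseteq B$;*

*(d) $\max(U_A,\bar U_B)\ge t$ on $(0,1)$ if $A\cup B\supseteq(0,t]$.*

*Proof.* By (H), Lemma 1(b) and Lemma 2, every grid has a charging rule of cost $c_0$. Replace $F_A(j)$ by the minimum of $1$ and all $F_B(j)$ with $B\supseteq A$. This preserves (R1)–(R3) and makes $F$ nondecreasing in $A$.

Now consider variables $F_A(s)\in[0,1]$, for $A\in\mathcal A$ and $s>0$, with the following constraints:

- $F_A(s)$ is nonincreasing in $s$ and nondecreasing in $A$;
- $F_A(s)+F_B(s)\ge1$ if $A\cup B\supseteq(0,s]$;
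- $\sum_k(s_k-s_{k-1})F_A(s_k)\le c_0|A|$ for every grid.

Any finite set of these inequalities is satisfiable. To see this, take a grid containing all the times and interval endpoints involved, and identify $k$ with $(s_{k-1},s_k]$. The rule on this grid works, because a sum over a coarser grid is at most the sum over the finer one. By Tychonoff's theorem, all the constraints can be satisfied together. The last family then gives $\int_0^\infty F_A\le c_0|A|$.

With the convention $\sup\emptyset=0$, put

$$U_A(\lambda)=\sup\{s:F_A(s)\ge\lambda\}+(c-c_0)|A|(1-\lambda).$$

Properties (a) and (c) are immediate, and (b) follows from Fubini's theorem. For (d), note that $F_A(t)\ge\lambda$ or $F_B(t)\ge1-\lambda$. ∎

### 5.2 A Family of Potentials

A *position* is a triple $(A,B,p)$ such that $A\ne\emptyset$, the sets $A,B\in\mathcal A$ partition some interval $(0,t]$, $p\in[0,1]$, and $U_A\ge t$ on $(0,p)$. Lemma 7(b) gives $pt\le c|A|$ and $\int U_B\le ct$. Hence every position satisfies

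$$p\int_0^1U_B\le c^2|A|. \tag{7}$$

For $0<z<1$, with $\gamma=\gamma_z$, define

$$\begin{aligned}\Lambda_z(A,B,p)={}&c_z|A|\,(1-\gamma(p))-\int_p^1\big(1-\gamma(p)\bar\gamma(\mu)\big)U_A(\mu)\,d\mu\\&-\int_0^p\big(\gamma(p)-\gamma(\mu)\big)\bar U_B(\mu)\,d\mu.\end{aligned} \tag{8}$$

Informally, this is the first player's surplus over the reserve of Section 4, plus the second player's surplus converted at rate $\gamma(p)$. Let $m(z)$ be the infimum of $\Lambda_z(A,B,p)/|A|$ over all positions.

### 5.3 Analysis

**Lemma 8.** *The function $m$ is finite and continuous on $(0,1)$. It is positive for $z$ near $1$, and $m(z)\le zc_z$ for all $z$.*

*Proof.* By Lemma 7(a) and (d), $((0,1],\emptyset,1)$ is a position. Its potential is $zc_z$, which proves the last claim.

For any position, the first term of (8) is at least $zc_z|A|$, and the first integral is at most $c|A|$. By (4) we have $\gamma'\le1/(zc_z)$. So by (7), the second integral is at most $c^2|A|/(zc_z)$. Thus

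$$m(z)\ge zc_z-c-\frac{c^2}{zc_z},$$

and the right side tends to infinity as $z\to1$.

Finally, let $z$ range over a compact subinterval of $(0,1)$. By joint smoothness, the $z$-derivatives of $c_z(1-\gamma(p))$ and $\gamma(p)\bar\gamma(\mu)$ are bounded by some constant $K$. For $\mu\le p$, that of $\gamma(p)-\gamma(\mu)$ is bounded by $Kp$, after enlarging $K$. By Lemma 7(b) and (7), the functions $z\mapsto\Lambda_z(A,B,p)/|A|$ share the Lipschitz constant $K(1+c+c^2)$. Their infimum is therefore continuous. ∎

**Lemma 9.** *If $m(z)\ge0$, then $m(z)\ge\sqrt z\,(c_z-c)$.*

*Proof.* Fix a position $(A,B,p)$ on $(0,t]$. Write $a=|A|$, $U=U_A$, $V=\bar U_B$, and $\Lambda(\lambda)=\Lambda_z(A,B,\lambda)$ for $0\le\lambda\le p$. The function $\Lambda$ is absolutely continuous. Each $(A,B,\lambda)$ is a position, so $\Lambda\ge0$. Since $\gamma(0)=0$,

$$\Lambda(0)=c_za-\int_0^1U\ge(c_z-c)\,a. \tag{9}$$

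For $0<\lambda<p$, strict monotonicity gives $U(\lambda)>t$. Put $B_\lambda=B\cup(t,U(\lambda)]$. This set is nonempty, has length $U(\lambda)-a$, and together with $A$ partitions $(0,U(\lambda)]$.

For $\mu>\lambda$ we have $U(\mu)<U(\lambda)$, so Lemma 7(d) gives $U_{B_\lambda}(1-\mu)\ge U(\lambda)$. Hence $(B_\lambda,A,1-\lambda)$ is a position, and its potential is nonnegative. Write out that potential, substitute $1-\mu$ for $\mu$, and use $\bar U_{B_\lambda}\ge V$ from Lemma 7(c). This gives

$$\begin{aligned}0\le{}& c_z\big(U(\lambda)-a\big)\big(1-\bar\gamma(\lambda)\big)-\int_0^\lambda\big(1-\bar\gamma(\lambda)\gamma(\mu)\big)V(\mu)\,d\mu\\&-\int_\lambda^1\big(\bar\gamma(\lambda)-\bar\gamma(\mu)\big)U(\mu)\,d\mu.\end{aligned} \tag{10}$$

We claim that the right side of (10) equals $\bar X\Lambda'+\bar\gamma\Lambda$ almost everywhere. Put

$$M(\lambda)=\int_\lambda^1\bar\gamma U-\int_0^\lambda V-c_za.$$

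Then (8) and its derivative read

$$\Lambda=c_za-\int_\lambda^1U+\int_0^\lambda\gamma V+\gamma M,\qquad \Lambda'=(1-\gamma\bar\gamma)U+\gamma'M.$$

By (4), $\bar X\Lambda'=c_z(1-\bar\gamma)U+(1-\gamma\bar\gamma)M$. Adding $\bar\gamma\Lambda$ gives

$$\bar X\Lambda'+\bar\gamma\Lambda=c_z(1-\bar\gamma)U+M+\bar\gamma\Big(c_za-\int_\lambda^1U+\int_0^\lambda\gamma V\Big).$$

Substituting the definition of $M$ proves the claim.

By (3), the derivative of $\bar X$ is $1+\bar\gamma\ge2\bar\gamma$. Since $\Lambda\ge0$, we obtain

$$\big(\bar X^{1/2}\Lambda\big)'\ge\bar X^{-1/2}\big(\bar X\Lambda'+\bar\gamma\Lambda\big)\ge0$$

almost everywhere on $(0,p)$. As $\bar X(0)=zc_z$ and $\bar X(p)\le c_z$, it follows that $\Lambda(p)\ge\sqrt z\,\Lambda(0)$. Together with (9), this proves the lemma. ∎

**Proof of Theorem 2.** Assume (H). Since $c<c^*\le c_z$ for every $z$, Lemma 9 shows that the sets $\{m\ge0\}$ and $\{m>0\}$ coincide. By Lemma 8 this set is nonempty, open and closed in $(0,1)$, so it is all of $(0,1)$. The two lemmas now give $\sqrt z\,(c_z-c)\le zc_z$, that is,

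$$c\ge(1-\sqrt z)\,c_z\qquad\text{for all }0<z<1.$$

Letting $z\to0$ yields $c\ge2$, which contradicts $c<c^*<2$. Hence (H) is false.

Now suppose that, for some $c_1<c^*$ and $g(x)=o(x)$, every integer instance has a divisible schedule with $C_j\le c_1\Delta_j+g(\Delta_j)$. Given a real instance, multiply its demands by $N$ and round them up. Schedule the result, discard the surplus data, and rescale time and data by $1/N$. This schedules the original instance with $C_j\le(c_1+o(1))\Delta_j$ as $N\to\infty$. So (H) holds for any $c_0\in(c_1,c^*)$, a contradiction. ∎

## 6 The Gap to Concurrent Open Shop

**Proof of Theorem 3.** *Upper bounds.* Discard empty co-flows, and order the rest by their completion times $C_j^{\rm cos}$ in an optimal shop schedule. Every port has processed the first $j$ co-flows by time $C_j^{\rm cos}$, so $\Delta_j\le C_j^{\rm cos}$. Theorem 1 gives $\mathrm{OPT}_{\rm div}\le c^*\mathrm{OPT}_{\rm cos}$. With the Cauchy–Schwarz inequality, it also gives the displayed bound on $\mathrm{OPT}_{\rm slot}$.

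For the bound $1.998$ we average two slotted schedules, as in [14]. The first takes the unit packets in co-flow order and places each in its earliest free slot. At most $2(\Delta_j-1)$ slots are blocked for a packet of co-flow $j$, so $C_j\le2\Delta_j-1$.

The second picks $r\in[40]$ uniformly at random and rounds each $\Delta_j$ up to the set $\{r,r+40,r+80,\dots\}$. It merges co-flows with equal rounded values and applies Corollary 1 and Lemma 6. This gives

$$\mathbb E[C_j]\le c^*\Big(\Delta_j+\frac{39}2\Big)+4\Big(1+\frac{\Delta_j-1}{40}\Big)\le(c^*+0.1)\Delta_j+40.$$

Use the first schedule with probability $40/41$ and the second otherwise. The expected completion time of co-flow $j$ is then at most $\frac{80.1+c^*}{41}\Delta_j<1.998\,\Delta_j$.

*Lower bound.* Fix $0<c<c^*$. Let $H=(H_1,\dots,H_n)$ be an instance given by Theorem 2 with $g=0$, and let $\Delta_j$ be its prefix loads. Let $\mathcal D$ be the set of vectors $D$ for which some shift of $H$ has $\sum_{k\le j}\Delta(H'_k)\le D_j$ for all $j$.

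The set $\mathcal D$ is a projection of a polyhedron and is closed upward. By Lemma 1(a), it does not contain $(c\Delta_j)_j$. A separating hyperplane therefore gives weights $w_j\ge0$ with

$$\sum_jw_jD_j>c\sum_jw_j\Delta_j\qquad\text{for all }D\in\mathcal D. \tag{11}$$

We must also rule out schedules that finish the co-flows in another order. For every map $\pi:[n]\to[n]$ with $\pi(j)\ge j$ for all $j$, take a copy of $H$ on new ports, and assign its part $H_j$ to co-flow $\pi(j)$. Let $H^*$ be the union of these copies, with weights $w_j$. The first $j$ co-flows of $H^*$ load each port by at most $\Delta_j$, so $\mathrm{OPT}_{\rm cos}\le\sum_jw_j\Delta_j$.

Consider any divisible schedule of $H^*$. Put $T_j=\min_{k\ge j}C_k$, and let $\pi(j)$ attain this minimum. The sequence $T$ is nondecreasing, and the copy indexed by $\pi$ finishes $H_j$ by time $T_j$. Lemma 1(b) gives $T\in\mathcal D$. By (11),

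$$\sum_jw_jC_j\ge\sum_jw_jT_j>c\cdot\mathrm{OPT}_{\rm cos}.$$

The demands are integers and $\mathrm{OPT}_{\rm slot}\ge\mathrm{OPT}_{\rm div}$, so both suprema are at least $c^*$. ∎

## A Proof of Lemma 3

Let $Q(\alpha)=\alpha^2-z\alpha+z$, which is positive for all real $\alpha$. Define

$$\lambda(\alpha)=c_z\int_\alpha^1\frac{zs}{Q(s)^2}\,ds.$$

By (1), this is a decreasing bijection from $[z,1]$ onto $[0,1]$. By the implicit function theorem, its inverse $\alpha(\lambda)$ is jointly smooth in $(z,\lambda)$. Set

$$\gamma=1-\alpha,\qquad X=\frac{c_z\alpha^2}{Q(\alpha)}.$$

The boundary values follow from $Q(1)=1$ and $Q(z)=z$.

Since $Q(z/s)=zQ(s)/s^2$, the substitution $s\mapsto z/s$ shows that $\lambda(z/\alpha)=1-\lambda(\alpha)$. Hence $\bar X=c_zz/Q(\alpha)$, and

$$c_z-X=\frac{c_zz(1-\alpha)}{Q(\alpha)}=\gamma\bar X.$$

Next, $dX/d\alpha=c_zz\alpha(2-\alpha)/Q^2$ and $d\lambda/d\alpha=-c_zz\alpha/Q^2$. So $X'=-(2-\alpha)=-(1+\gamma)$, which completes (3).

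Differentiating $\gamma\bar X=c_z-X$ gives $\gamma'\bar X+\gamma(1+\bar\gamma)=1+\gamma$, which is the first identity of (4). For the second, use $\gamma\bar X=c_z-X$ and its reflection $\bar\gamma X=c_z-\bar X$:

$$\bar X(1-\gamma\bar\gamma)=\bar X-\bar\gamma(c_z-X)=c_z(1-\bar\gamma).$$

To evaluate $c_z$, write $z=4\tau^2/(1+\tau^2)$ with $0<\tau<1/\sqrt3$. Completing the square in $Q$ and integrating gives

$$\frac1{c_z}=\frac{1-3\tau^2}2+\frac{\tau(1+\tau^2)}2\Big(\frac\pi2-3\arctan\tau\Big). \tag{12}$$

This tends to $1/2$ as $\tau\to0$ and to $0$ as $\tau\to1/\sqrt3$. Its derivative in $\tau$ is

$$\frac{1+3\tau^2}2\Big(\frac\pi2-3\arctan\tau-\frac{9\tau}{1+3\tau^2}\Big).$$

The factor in parentheses decreases strictly on $(0,1/\sqrt3)$, from $\pi/2$ to a negative value. So (12) has a unique maximum, at the root $\tau=0.1365\ldots$ of this factor. There (12) equals $(1+9\tau^2)/(2(1+3\tau^2))$, which gives $c^*=1.8084\ldots$. ∎

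## B Proof of Lemma 6

Call a variable $x_{e,k}$ *floating* if it is not an integer, and suppose $N>0$ variables are floating. We change only floating variables, and we preserve two kinds of sums.

- We preserve $\sum_kx_{e,k}$ for every edge $e$ with a floating variable. Since $d(e)$ is an integer, such an edge has at least two floating variables. So there are at most $N/2$ of these sums.
- We preserve the degree of port $v$ in $G'_k$ whenever it involves at least five floating variables. Each variable occurs in two degrees, so there are at most $2N/5$ of these sums.

There are fewer than $N$ sums in all, so some nonzero direction preserves every one of them. Move in that direction until a floating variable becomes an integer, and repeat. Each round fixes at least one variable.

No variable crosses an integer. Hence all variables remain nonnegative, and each ends at distance less than one from any value it held earlier. A degree can change only after at most four of its variables remain floating, so it grows by at most 4. ∎
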